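# Bayes-Optimal Segmentation of Human–LLM Co-authored Text in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two ways to find the passages that a large language model (LLM) contributed to a document. Scoring each sentence once is cheap but discards context. Rescoring every candidate segment keeps the context, at quadratic cost. We show that the full statistical value of context can be had at near-linear cost. Suppose each author is described by a stationary black-box model, with arbitrarily long memory. For a document with $N$ tokens and $K$ expected change points, our algorithm approximates the exact posterior over segmentations to expected squared Hellinger error $\varepsilon$ while scoring $\widetilde O(N(1+K/\varepsilon))$ tokens. It therefore competes with every segmentation method built on every detector. Under the standard prior, the optimal cost is $N\min\{K/\varepsilon,N/K\}$ up to logarithmic factors, and both stationarity and adaptivity are necessary. If error is measured by logarithmic loss per change point, $\widetilde O(N/\varepsilon^2)$ tokens suffice for every $K$. The results also cover classical product partition models, without conjugacy, smoothness or mixing conditions.

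## 1 Introduction

Documents are increasingly assembled from passages written by people and passages produced by LLMs. Li, Zhu, Li and Shi [10] treat the recovery of these passages as change point detection. Their vanilla and weighted algorithms (VCP and WCP) reduce each sentence to a detector score. Their optimality theory is conditional on that reduction, so it does not say how well the text itself can be segmented.

They also propose a generalized algorithm (GCP), which applies the detector to whole candidate segments and can use dependence between sentences. GCP is expensive, because moving the start of a segment changes the context of every later token. Its guarantee in [10, Appendix D] assumes that token probabilities do not depend on earlier sentences, in which case GCP coincides with WCP. This leaves a basic question. When context does matter, how much rescoring does optimal segmentation require?

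We answer this question in the Bayesian formulation. Our **contributions** are as follows.

- We give an *adaptive-context* algorithm, ACP, that approximates the exact segmentation posterior for arbitrary stationary author models. For fixed accuracy and a fixed expected number of changes, its cost is that of reading the document polylogarithmically many times (Theorem 1).
- We deduce *detector-free optimality*: ACP nearly attains the smallest risk of any procedure that sees the text (Corollary 2).
- We prove *matching lower bounds* in the length, the number of changes and the accuracy. We also show that exhaustive rescoring is essentially unavoidable for non-adaptive algorithms, and for non-stationary models (Theorem 3).
- We obtain near-linear cost for *any number of change points* under logarithmic loss (Theorem 4).

**Literature review.** Work following [10] treats heavy-tailed sentence scores [13] and token-level detection [11]. Query budgets have been studied for watermark localization [15]. Our target is the posterior of a product partition model [2], whose exact computation is quadratic [1, 3]. Existing accelerations prune or resample candidates [1, 4], or merge them within linear models [16]. To our knowledge, none gives a near-linear algorithm with a guarantee on the whole posterior for general segment models. Appendix A discusses further work and credits the tools we use.

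## 2 Preliminaries

**Authors as black boxes.** Fix a finite set $\mathcal A$ of authors, such as {human, LLM}. Constants may depend on $|\mathcal A|$ and on nothing else. Author $a$ is a language model $q_a$, that is, a nonnegative function on strings with $q_a(\emptyset)=1$ and $\sum_y q_a(xy)=q_a(x)$. The model is *stationary* if also
$$\sum_y q_a(yx)=q_a(x). \tag{1}$$
Thus an excerpt has the same law wherever it is cut from. Mixtures over latent topics are allowed, as are all exchangeable models. For general observation spaces, read $q_a$ as a density and sums as integrals.

Write $X_{(s,e]}=(X_{s+1},\dots,X_e)$ and $q_a(s,e]=q_a(X_{(s,e]})$. A *pass* over $(s,e]$ returns $q_a(s,u]$ for all $s<u\le e$ and *costs* $e-s$ tokens. Algorithms access the models only through passes.

Let $\mathcal I$ be the largest, over authors, of the mutual information between two consecutive strings of length $N$. Fix a known integer
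$$L\ge \log_2(2N)+\log(1+\mathcal I).$$
For a vocabulary of size $V$ we have $\mathcal I\le N\log V$, so $L=O(\log N+\log\log V)$ suffices. The notation $\widetilde O$ hides powers of $L$.

**Problem setup.** A segmentation $Z$ consists of change points in $\{1,\dots,N-1\}$ and an author for each resulting segment. It is drawn from a prior with $K$ change points in expectation. Given $Z$, the segments are independent draws from their authors' models. This describes separately written passages, and it is the setting in which scoring segments in isolation, as GCP does, is correct. (If every author conditions on the whole preceding document, one pass per author already gives the exact likelihood.) The posterior is
$$\pi(z)\propto \mathbb P(Z=z)\prod_{(s,e,a)\in z}q_a(s,e]. \tag{2}$$
Evaluating all its factors costs order $N^2$ tokens.

Let $p_a(s,e)$ be the prior probability that $(s,e]$ is a segment with author $a$. The prior is *regular* if, for $s\ge1$, this probability is nondecreasing in $s$, and nonincreasing in $e$ over $e\le N-1$. One example is a single uniformly placed change. Another is the standard *Markov prior*: each position is a change point independently with probability $\lambda$, and the successive authors form an independent stationary Markov chain.

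We write $H^2(p,p')=1-\sum\sqrt{pp'}$ for the squared Hellinger distance.

## 3 Methodology: From exhaustive rescoring to adaptive contexts

ACP rests on a dichotomy. If lengthening a context has recently made little difference to the likelihood, a few more tokens probably make little difference either, so nearby starts can share a pass. If it has made a large difference, the likelihood points towards the boundary, because text from another segment cannot help prediction.

Fix an author, drop the subscript $a$, and put $\Lambda=20L$. The only tuning parameter is a power of two $k\le N$. Let $\mathcal D=\{1,2,4,\dots,k\}$.

**Splitting a likelihood into pieces.** Call each $m\in\{1,\dots,N-1\}$ a *node*. Let $n=n(m)$ be the largest power of two dividing $m$, and let $T=\min(n,N-m)$. The node carries the table
$$f(r,t)=\log\frac{q(m-r,m+t]}{q(m-r,m]},\qquad 0\le r<n,\quad 1\le t\le T.$$
Row $r$ is a context length and column $t$ is a prediction length. A whole row is obtained from one pass of cost less than $2n$. Ratios with zero denominator are taken to be zero.

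For $1\le s<e$, set $m_1=s$ and $m_{i+1}=\min\{m_i+n(m_i),e\}$, stopping at $m_{J+1}=e$. Put $r_i=m_i-s$ and $t_i=m_{i+1}-m_i$. The value $n(m_i)$ at least doubles from one node to the next, so $J\le L$ and $r_i<n(m_i)$. We call $(m_i,r_i,t_i)$ the *pieces* of $(s,e]$. Their table entries sum to $\log q(s,e]$.

**How much context to keep.** Fix a node. A *scale* is a power of two $h\le n$, and a *block* is an interval of rows $[ih,(i+1)h]$. The *gain* of an interval of rows is
$$g([u,u'],t)=f(u',t)-f(u,t),$$
taken to be $-\infty$ if either entry is $-\infty$. For $r\ge h$, the block preceding $r$ at scale $h$ is
$$I_h(r)=\big[h\lfloor r/h\rfloor-h,\ h\lfloor r/h\rfloor\big].$$

Divide the columns into *groups*. These are the nonempty sets $[v,2v)\cap[1,T-1]$ for $v=1,2,4,\dots$, said to have *width* $v$, and the set $\{T\}$, of width $1$. For $t$ in a group of width $v$ and $j\in\mathcal D$, let $t^{(j)}$ be $t$ rounded down to a multiple of $\max(1,jv/k)$. It lies in the same group and takes at most $k/j$ values there. The grid for $j$ contains the grid for every larger $j$.

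Call $(r,t)$ *flagged at scale $h$* if
$$r<kh,\qquad\text{or}\qquad g\big(I_{jh}(r),t^{(j)}\big)>2\Lambda\ \text{ for some } j\in\mathcal D. \tag{3}$$
Let $h(r,t)$ be the largest scale at which $(r,t)$ is not flagged, or $1$ if there is none. We shorten the context from $r$ to
$$b(r,t)=h(r,t)\lfloor r/h(r,t)\rfloor .$$
In (3), longer blocks are inspected at fewer columns. This makes the cost linear in $k$ rather than quadratic.

**Adaptive search.** Computing $b(r,t)$ for every entry could require every row. Algorithm 1 pursues only gains that are comparable to the remaining distance from the best likelihood found. Each row is evaluated when it enters $S$.

> **Algorithm 1: search at one node.** Start with $S=\{0\}$. For $h=n,n/2,\dots,2$, perform the following round.
>
> 1. Set $S_0=S$. Add to $S$ all multiples of $h/2$ in $[0,\min(kh,n))$.
> 2. For each $j\in\mathcal D$ and each column $c$ of the form $t^{(j)}$:
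>    - Put $f^*(c)=\max_{u\in S_0}f(u,c)$. Call a block $I=[u-jh,u]$ with both ends in $S_0$ *leading* if $g(I,c)>2\Lambda$ and $f^*(c)-f(u,c)\le 7L\,g(I,c)$.
>    - Take the $302L^2$ leading blocks with smallest $u$, or all of them if there are fewer. For each, add to $S$ the multiples of $h/2$ in $[u-h/2,u+jh)\cap[0,n)$.

Say that $S$ *covers* $r$ at scale $h$ if it contains $h\lfloor r/h\rfloor$ and, when $r\ge h$, also $h\lfloor r/h\rfloor-h$. Call $(r,t)$ *resolved* if the final $S$ covers $r$ at all scales $h\ge h(r,t)$. By descending through the scales, we can decide from the evaluated rows whether $(r,t)$ is resolved, and if so compute $b(r,t)\in S$.

**The approximate posterior.** ACP runs Algorithm 1 for every node and author. For a segment $(s,e]$ with $s\ge1$, define
$$\beta_i=m_i-b(r_i,t_i),\qquad \sigma_i=\min_{l\ge i}\beta_l,\qquad \widetilde q(s,e]=\prod_{i=1}^J\frac{q(\sigma_i,m_{i+1}]}{q(\sigma_i,m_i]}. \tag{4}$$
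The running minimum ensures that $\widetilde q$ has total mass at most one (Lemma 6).

If all pieces are resolved, every factor in (4) is available from a completed pass, and we set $\widehat q=\widetilde q$. Otherwise we set $\widehat q=0$. For $s=0$ we use one exact pass and set $\widehat q=\widetilde q=q$. The output $\widehat\pi$ is (2) with $\widehat q$ in place of $q$, or the prior if all weights vanish.

## 4 Theory

The main findings are the following.

- ***Error bound.*** ACP recovers the posterior at a cost that does not depend on the authors' memory length or on how similar they are.
- ***Computational optimality.*** For $K\ge1$, ACP spends $\widetilde O(K/\varepsilon)$ evaluations per token. Rescoring all segments of plausible length spends $\widetilde O(N/K)$. No black-box algorithm substantially improves on the better of the two.

Expectations are over $(Z,X)$ and any randomness in the algorithm.

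**Non-asymptotic error bound.**

**Theorem 1 (Error bound for ACP).** *Let the models be stationary, the prior regular and $\varepsilon\in(0,1)$. Let $k$ be the least power of two that is at least $\max(1,CKL^6/\varepsilon)$, for a large constant $C$; if $k>N$, use exact evaluation. Then*
$$\mathbb E\,H^2(\pi,\widehat\pi)\le\varepsilon,$$
*and on every input the cost is*
$$O\big(N(1+K/\varepsilon)L^{12}\big).$$
*Under a Markov prior, the same number of arithmetic operations suffices to run ACP, normalize $\widehat\pi$ and draw a sample from it.*

No signal-to-noise condition is imposed. Where the text leaves a boundary uncertain, ACP reproduces that uncertainty.

**Corollary 2 (Detector-free optimality).** *In the setting of Theorem 1, consider any competing procedure based on $X$.*

1. *For every loss with values in $[0,1]$, the action minimizing expected loss under $\widehat\pi$ has risk at most that of the competitor plus $2\sqrt{2\varepsilon}$.*
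2. *Suppose the competitor finds the number of change points and locates each within distance $\rho$, with probability at least $1-\delta$. Then one draw from $\widehat\pi$ does so within distance $2\rho$, with probability at least $1-2\delta-\sqrt{2\varepsilon}$.*

The competitor may be VCP, WCP or GCP, with any detector and any weights.

**Computational optimality.**

**Theorem 3 (Lower bounds).** *There are constants $c,C>0$ with the following property. Let $\Delta\ge C$ be an integer and $N\ge C\Delta$. Take two alternating authors, the Markov prior with $\lambda=1/\Delta$, and a vocabulary of size $N^4$. Suppose a possibly randomized algorithm sees $X$, always costs at most $PN$, and satisfies $\mathbb EH^2(\pi,\widehat\pi)\le\varepsilon\le c$ for all stationary models. Then:*

1. *$P\ge c\min\{K/\varepsilon,\ N/K\}$.*
2. *If its passes are chosen before any is answered, then $P\ge cN/K$.*
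3. *If its guarantee also holds for all non-stationary models, then $P\ge cN/K$.*

Under a Markov prior, the probability of a segment longer than $\lceil\lambda^{-1}\log(N/\varepsilon)\rceil$ is at most $\varepsilon$. Discarding such segments and evaluating the rest exactly gives error at most $\varepsilon$. Hence, in the setting of Theorem 3 with $1/N\le\varepsilon\le c$, the optimal cost is
$$N\min\{K/\varepsilon,\ N/K\}$$
up to powers of $\log N$.

Part 2 applies to sentence-wise scoring, sliding windows and every fixed schedule of context restarts. For constant $K$ and $\varepsilon$, all of these need quadratic cost, whereas ACP is near-linear.

**Extension to many change points.** Theorem 1 controls all boundaries jointly, which accounts for the factor $K$. That factor disappears when error is measured per change point.

**Theorem 4.** *Let the models be stationary, the prior Markov and $\varepsilon\in(0,1)$. With $O(NL^{15}/\varepsilon^2)$ tokens and arithmetic operations, one can construct a distribution $\widehat\pi$ such that*
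$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\varepsilon(1+K).$$

The left side is the excess logarithmic loss of $\widehat\pi$ on the true segmentation, relative to the best possible procedure.

## 5 Conclusion

For stationary authors, optimal use of context does not require exhaustive rescoring, and we have determined its cost up to logarithmic factors. The guarantees average over the prior and assume a correctly specified model for every author, including the human. Deployed LLMs can satisfy (1) at best approximately. Our logarithmic exponents are large, and we make no empirical claim. Reducing them and allowing approximate stationarity are natural next steps.

## Appendix A. Additional literature review

**Fast change point detection.** PELT [8] accelerates penalized segmentation when changes are frequent. Geometric pruning [12] also handles rare changes, using exponential family structure. Optimistic search [9] locates mean changes with logarithmically many adaptive evaluations of a CUSUM statistic. It is a precedent for our use of adaptivity, but relies on the shape of the expected CUSUM curve. Dyadic restarts are standard in universal prediction [6, 14], where they give regret bounds. By Theorem 3, a fixed restart schedule cannot give our posterior guarantee.

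**Borrowed tools.** The decomposition into pieces is the binary indexing of [5]. Lemma 5 is a truncated form of the Hellinger chain inequality of [7], and we include a proof. Inequality (G1) below is the standard exponential bound linking likelihood ratios and Hellinger distance, as in [17].

## Appendix B. Proofs

### B.1 Auxiliary lemmas

**Lemma 5.** *Let $p,\widetilde p$ be densities of a finite sequence. Let $h_i^2$ be the squared Hellinger distance between their conditional laws for term $i$ given the earlier terms. Then*
$$1-\mathbb E_p\sqrt{\widetilde p/p}\le12\alpha,\qquad \alpha=\mathbb E_p\min\Big(1,\sum_ih_i^2\Big).$$

*Proof.* Let $d$ be the length and $Y_i$ the square root of the likelihood ratio of the first $i$ terms. Given the past, $Y_i$ has mean $Y_{i-1}(1-h_i^2)$.

Let $\nu$ be the first $i\ge0$ at which $Y_i\ge2$, or $i=d$, or $h_1^2+\dots+h_{i+1}^2>1$. This is a stopping time, and
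$$1-\mathbb EY_\nu=\mathbb E\sum_{i\le\nu}Y_{i-1}h_i^2\le2\alpha.$$
Since $\mathbb EY_\nu^2\le1$, we get $\mathbb E(Y_\nu-1)^2\le4\alpha$. On $\{\nu<d\}$ we have $Y_\nu\le2\cdot\mathbf 1\{\sum h_i^2>1\}+2(Y_\nu-1)^2$. Hence $\mathbb EY_d\ge\mathbb EY_\nu-2\alpha-8\alpha$. ∎

Fix a node $m$ and an author. Let $W$ be a draw from $q$ occupying positions $(m-n,m+T]$. Let $F$ be its table, including row $n$. Unless stated otherwise, gains and flags in this subsection are computed from $F$.

Let $\eta_t(u)$ be the squared Hellinger distance between the conditional laws of $W_{m-u}$ given $W_{(m-u,m+t]}$ and given $W_{(m-u,m]}$. Put
$$\eta_t([u,u'])=\sum_{u\le i<u'}\eta_t(i),\qquad \xi(r,t)=\eta_t([b(r,t),r]).$$
Note that $\xi(r,t)$ depends only on $W_{(m-r,m+t]}$.

**Lemma 6.** *As a function of the string on $(s,e]$, $\widetilde q(s,e]$ has total mass at most one. If that string is drawn from $q$, and $\xi_i$ is the value of $\xi$ for its $i$th piece, then*
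$$1-\mathbb E\sqrt{\widetilde q(s,e]/q(s,e]}\le12L\sum_{i=1}^J\mathbb E\min(1,\xi_i).$$

*Proof.* The flag at scale $h$ uses only rows up to $h\lfloor r/h\rfloor$ and columns up to $t$. Also, $b(r,t)$ is the smallest value of $h\lfloor r/h\rfloor$ over unflagged scales and $h=1$. So the event $\{b(r,t)\le u\}$ is determined by the tokens in $(m-u,m+t]$.

For $y\in(s,e]$, it follows that $\{\beta_i<y\}$ is determined by the tokens in $(y,e]$. Let $\chi(y)=m_{i+1}$, where $i$ is the largest index with $\beta_i<y$. Then $y\le\chi(y)\le e$.

Generate a string from right to left, drawing token $y$ from its conditional law given the tokens in $(y,\chi(y)]$. By (1), this law has density $q(y-1,\chi(y)]/q(y,\chi(y)]$. Choose it arbitrarily when the denominator vanishes. This defines a probability density $\widetilde p$.

With $\sigma_{J+1}=e$, we have $\chi(y)=m_{i+1}$ exactly when $\sigma_i<y\le\sigma_{i+1}$. The product of conditional densities therefore telescopes to
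$$\prod_{i=1}^J\frac{q(\sigma_i,m_{i+1}]}{q(\sigma_{i+1},m_{i+1}]}.$$
This equals (4), since $\sigma_1=m_1$. Thus, up to null sets, $\widetilde q\le\widetilde p$, with equality where $q>0$.

The true right-to-left law of token $y$ conditions on $(y,e]$. Move the right end from $\chi(y)$ to $e$ one piece at a time. A step from $m_l$ to $m_{l+1}$ occurs only if $\beta_l\ge y$, so that $b(r_l,t_l)\le m_l-y<r_l$. Its squared Hellinger length is $\eta_{t_l}(m_l-y)$ at node $m_l$. By the triangle and Cauchy–Schwarz inequalities, $\sum_yh_y^2\le L\sum_l\xi_l$. Apply Lemma 5. ∎

**Lemma 7.** *There is an event $\mathcal G$, determined by $W$ and of probability at least $1-3N^{-7}$, on which the following hold for all row intervals $I$ and columns $t\le t'$:*

- **(G1)** $g(I,t)\ge2\eta_t(I)-\Lambda\ge-\Lambda$.
- **(G2)** $g(I,t')\ge g(I,t)-\Lambda$.
- **(G3)** $g(I,t)\le e^\Lambda$.

*Proof.* The difference $F(u+1,t)-F(u,t)$ is the log-ratio of the two conditional densities defining $\eta_t(u)$. Given $W_{(m-u,m+t]}$, the mean of $e^{-(F(u+1,t)-F(u,t))/2}$ is therefore $1-\eta_t(u)$. Iterating gives
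$$\mathbb E\,e^{\eta_t(I)-g(I,t)/2}\le1.$$

Next, $e^{g(I,t)-g(I,t')}$ is a ratio of two conditional densities of $W_{(m+t,m+t']}$. The one with the longer context is in the denominator, so the mean is at most one.

Finally, $\mathbb Eg(I,t)$ is a conditional mutual information bounded by $\mathcal I$, and $\mathbb Ee^{-g(I,t)}\le1$. Thus $\mathbb E\,g(I,t)_+\le\mathcal I+1\le e^L$.

By Markov's inequality and a union bound, the failure probability is at most $N^3e^{-10L}+N^4e^{-20L}+N^3e^{-19L}\le3N^{-7}$. ∎

The next lemma is deterministic. It says that activity in a cell is rarely unannounced by the preceding blocks, even though long blocks are inspected at few columns.

**Lemma 8.** *Fix a scale $h$, a group $G$ of width $v$, and a power of two $U\le n$. Call blocks of length $h$ cells. Suppose each cell $B$ has masses $\mu_t(B)\ge0$ for $t\in G$. Suppose each block $I$ of length $jh$, $j\in\mathcal D$, has a time $t^*(I)\in G\cup\{\infty\}$ such that*
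$$\sum_{B\subset I}\mu_t(B)\le A\qquad\text{for all } t\in G \text{ with } t<t^*(I).$$
*For $B=[u,u+h]$, call $(B,t)$ unannounced if $u\ge kh$ and $t^*(I_{jh}(u))>t^{(j)}$ for all $j\in\mathcal D$. Then*
$$\sum_{\substack{(B,t)\ \mathrm{unannounced}\\ B\subset[0,U],\ t\in G}}\min(1,\mu_t(B))\le(L+1)(AL+1)\frac{Uv}{hk}.$$

*Proof.* Assume $U>kh$, as otherwise the sum is empty. The *type* of an unannounced pair is the smallest $j$ with $t^*(I_{jh}(u))\le t$, or $\infty$ if there is none.

Suppose $(B,t)$ has type $j<\infty$, and let $Q$ be the block of length $jh$ containing $B$. By binary expansion, the part of $Q$ before $B$ is a union of at most $L$ blocks $I_{j'h}(u)$ with $j'<j$. Each has $\mu_t$-mass at most $A$. Apply this to the last cell of type $j$ in $Q$. It shows that the pairs of type $j$ with a given $(Q,t)$ contribute at most $AL+1$.

The block $I=I_{jh}(u)$ is the same for all cells of $Q$, and a contribution requires $t^{(j)}<t^*(I)\le t$. At most $jv/k$ columns satisfy this. There are $U/(jh)$ blocks $Q$, so type $j$ contributes at most $(AL+1)Uv/(hk)$.

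For type $\infty$, use blocks $Q$ of length $kh$ and all columns of $G$, which gives the same bound. There are at most $L+1$ types. ∎

The *cell of $r$* at scale $h$ is $[h\lfloor r/h\rfloor,h\lfloor r/h\rfloor+h]$. For each group, scale, and threshold $\theta\in\{8\Lambda,16\Lambda,32\Lambda,\dots\}$ with $\theta\le e^\Lambda$, set
$$\mu_t(B)=\mathbf 1\{g(B,t)>\theta\},\qquad t^*(I)=\min\{t\in G:\mu_t(B)=1\text{ for some }B\subset I\}. \tag{5}$$
Call $(r,t)$ *hidden* if, for some $h$ and $\theta$, the cell $B$ of $r$ has $\mu_t(B)=1$ and $(B,t)$ is unannounced.

**Lemma 9.** *On $\mathcal G$, for every group $G$ of width $v$ and every power of two $U\le n$,*
$$\sum_{r<U}\sum_{t\in G}\Big(\min(1,\xi(r,t))+\mathbf 1\{(r,t)\text{ hidden}\}\Big)\le \frac{CL^4\,Uv}{k}.$$

*Proof.* Each cell is the cell of $h$ rows. For hidden entries, apply Lemma 8 to (5) with $A=0$, and sum over at most $L$ scales and $O(L)$ thresholds.

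For $\xi$, take $\mu_t=\eta_t$, and let $t^*(I)$ be the first $t\in G$ with $g(I,t)>3\Lambda$. By (G1), Lemma 8 applies with $A=2\Lambda$.

If $h(r,t)=1$, then $\xi(r,t)=0$. Otherwise $(r,t)$ is unflagged at $h=h(r,t)$, and $\xi(r,t)\le\eta_t(B)$ for the cell $B$ of $r$ at that scale. The pair $(B,t)$ is unannounced, because $t^*(I_{jh}(r))\le t^{(j)}$ together with (G2) would produce a flag. Sum over scales. ∎

The table $f$ of the actual document agrees with $F$ only within the true segment. The following lemma needs just one upper bound on the other rows.

**Lemma 10.** *Suppose $\mathcal G$ holds and $(r,t)$ is not hidden. Suppose Algorithm 1 is run on a table $f$ that agrees with $F$ on rows up to $r$ and columns up to $t$, and satisfies*
$$\max_uf(u,c)\le F(r,c)+\Lambda\qquad\text{for all }c\le t. \tag{6}$$
*Then $(r,t)$ is resolved.*

*Proof.* Initially $r$ is covered at scale $n$. Suppose that at the start of round $h$ it is covered at all scales from $h$ to $n$, and that $(r,t)$ is flagged at $h$. It suffices to show that the round covers $r$ at scale $h/2$. If $r<kh$, the first step of the round does so. Assume $r\ge kh$, let $B$ be the cell of $r$, and put $d=g(B,t)$.

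*Step 1: some preceding block has a comparable gain.* We claim that for some $j\in\mathcal D$,
$$g(I_{jh}(r),t^{(j)})>2\Lambda\qquad\text{and}\qquad g(I_{jh}(r),t^{(j)})\ge d/4.$$
If $d\le8\Lambda$, the flag supplies $j$. Otherwise, by (G3), some threshold satisfies $\theta<d\le2\theta$. Since $(r,t)$ is not hidden, some $I_{jh}(r)$ contains a cell whose gain exceeds $\theta$ at a column no later than $t^{(j)}$. By (G2) and (G1),
$$g(I_{jh}(r),t^{(j)})>\theta-3\Lambda\ge5\theta/8,$$
which proves the claim.

*Step 2: some preceding block is leading.* Put $c=t^{(j)}$. Among the blocks $I_{j'h}(r)$ with $j'\le j$, let $I=[u-j'h,u]$ have the largest gain $\gamma$ at column $c$. Its ends lie in $S_0$, and $c$ lies on the grid for $j'$.

Write $u_0=h\lfloor r/h\rfloor$. The interval $[u,u_0]$ is a union of at most $L$ of the blocks just compared, so $g([u,u_0],c)\le L\gamma$. By (G1) and (G2), $g([u_0,r],c)\le d+2\Lambda\le5\gamma$. With (6),
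$$f^*(c)-f(u,c)\le\Lambda+5\gamma+L\gamma\le7L\gamma.$$
So $I$ is leading.

*Step 3: that block is selected.* List the leading blocks of length $j'h$ at column $c$, up to and including $I$, as $Q_1,\dots,Q_p$. They lie in $[0,r]$, where $f=F$. Let $u_i$ be the right end of $Q_i$, and put $\delta_i=f^*(c)-F(u_i,c)\ge0$. By (G1) and the definition of leading,
$$\delta_i-\delta_{i+1}\ge g(Q_{i+1},c)-\Lambda\ge\tfrac12g(Q_{i+1},c)\ge\max\Big(\Lambda,\frac{\delta_{i+1}}{14L}\Big).$$
By (G3), $\delta_1\le7Le^\Lambda\le\Lambda e^\Lambda$. If $p\ge2$, it follows that $(1+1/(14L))^{p-2}\le e^{20L}$. Hence $p\le2+300L^2$.

Thus $I$ is selected. Since $u\le r<u+j'h$, the added rows cover $r$ at scale $h/2$. ∎

### B.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* If $k>N$, exact evaluation is within budget. Assume $k\le N$.

*Step 1: one true piece.* Condition on $Z$, and let $(m,r,t)$ be a piece of a true segment with author $a$. By stationarity we can extend $X_{(m-r,m+t]}$ to a string $W$ with law $q_a$, drawing the missing tokens from their conditional law. Then $f=F$ on rows up to $r$ and columns up to $t$.

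For $c\le t$, the conditional density of $X_{(m,m+c]}$ given $X_{(0,m]}$ is $e^{f(r,c)}$. Each $e^{f(u,c)}$ is a density in the same variables, or is zero. So $\mathbb Ee^{f(u,c)-f(r,c)}\le1$, and (6) fails with probability at most $N^2e^{-\Lambda}$.

By Lemmas 7 and 10, the quantity $L\,\mathbb E\min(1,\xi)+\mathbb P(\text{the piece is unresolved})$ is at most
$$\ell(r,t):=\mathbb E\Big[\mathbf 1_{\mathcal G}\big(L\min(1,\xi(r,t))+\mathbf 1\{(r,t)\text{ hidden}\}\big)\Big]+7LN^{-7}.$$
This number depends only on $(a,m,r,t)$. Applying Lemma 9 with $u$ rounded up to a power of two gives, for every $1\le u\le n$ and every group of width $v$,
$$\sum_{r<u}\sum_{t\in G}\ell(r,t)\le\kappa uv,\qquad\kappa=CL^5/k. \tag{7}$$

*Step 2: averaging over the prior.* Let $w(r,t)$ be the probability that $(m,r,t)$ is a true piece with author $a$. The nodes generated from a start in $(m-n,m]$ cannot skip $m$, because $y+n(y)\le m$ whenever $m-n<y<m$. Hence
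$$w(r,t)=p_a(m-r,m+t)\quad(t<T),\qquad w(r,T)=\sum_{e\ge m+T}p_a(m-r,e).$$
By regularity, $w$ is nonincreasing in $r$, and nonincreasing in $t$ over $t<T$.

For the group $G=[v,2v)\cap[1,T-1]$, summation by parts and (7) give
$$\sum_r\sum_{t\in G}w(r,t)\ell(r,t)\le\kappa v\sum_rw(r,v)\le2\kappa\sum_r\sum_{v/2<t\le v}w(r,t).$$
Likewise the group $\{T\}$ contributes at most $\kappa\sum_rw(r,T)$. Each change point starts one segment, which has at most $L$ pieces. Summing over groups, nodes and authors yields
$$\sum w\ell\le2\kappa LK. \tag{8}$$

*Step 3: from segments to the posterior.* Let $Y$ be the product of $\sqrt{\widetilde q/q}$ over the true segments. Let $\mathcal B$ be the event that some true piece is unresolved. Given $Z$, the factors of $Y$ are independent and have second moment at most one. So Lemma 6 gives
$$\mathbb EY^2\le1,\qquad 1-\mathbb EY\le12\sum w\ell,$$
while Step 1 gives $\mathbb P(\mathcal B)\le\sum w\ell$. Since $y\le2+2(y-1)^2$,
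$$\mathbb E[Y\mathbf 1_{\mathcal B}]\le2\mathbb P(\mathcal B)+4(1-\mathbb EY).$$
By (8), the quantity $R=\mathbb E[Y\mathbf 1_{\mathcal B^c}]$ is at least $1-CKL^6/k$.

Let $\psi(x,z)$ be the joint density of $(X,Z)$. Let $\widehat\psi(x,z)$ be the same product with $\widehat q$ in place of $q$. Write $\psi(x)$ and $\widehat\psi(x)$ for their sums over $z$. Since $\widehat q\le\widetilde q$, Lemma 6 shows that $\widehat\psi$ has mass at most one. With $\omega(x)=1-H^2(\pi,\widehat\pi)$, Cauchy–Schwarz gives
$$R=\sum_{x,z}\sqrt{\psi(x,z)\widehat\psi(x,z)}=\sum_x\sqrt{\psi(x)\widehat\psi(x)}\,\omega(x)\le(\mathbb E\omega^2)^{1/2}\le(\mathbb E\omega)^{1/2}.$$
Thus $\mathbb EH^2(\pi,\widehat\pi)\le1-R^2\le2(1-R)$, which is at most $\varepsilon$ by the choice of $k$.

*Step 4: cost.* For each round, group and $j$, Algorithm 1 adds at most $(k/j)\cdot302L^2\cdot(2j+1)$ rows. The first step of each round adds at most $2k$. So $|S|=O(kL^5)$. Since $\sum_mn(m)\le NL$, the total cost is $O(NkL^6)$, as claimed. Scanning for leading blocks takes $O(nkL^2)$ operations per node.

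Under a Markov prior, the forward recursion needs, for each $e$ and $a$, the sum
$$\sum_{s<e}\Phi_a(s)(1-\lambda)^{e-s-1}\,\widehat q_a(s,e],$$
where $\Phi_a(s)$ is the total weight of segmentations of $(0,s]$ followed by author $a$. Treat $s=0$ separately. Split the other terms by the node $m$ of the last piece, so that $m-n<s\le m<e\le m+T$.

At that node, columns with the same group and the same $t^{(1)}$ have the same flags. They form $O(kL)$ classes. Within a class, $\widehat q_a(s,e]$ equals a factor depending only on $s$, times $e^{f(b,e-m)}$, where $b\in S$ depends only on $s$.

When the recursion reaches $m$, add up the terms with equal $b$, in $O(nL^2)$ operations per class. Each $e$ then takes $O(|S|)$ operations at this node. The total is $O(NkL^6)$. To sample, proceed backwards from $e=N$, scanning $s$ downwards until the cumulative weight passes a uniform threshold. Each position is scanned once. ∎

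*Proof of Corollary 2.* We have $\mathbb E\,\mathrm{TV}(\pi,\widehat\pi)\le\sqrt{2\varepsilon}$. Replacing $\pi$ by $\widehat\pi$ changes the expected loss of each action by at most $\mathrm{TV}(\pi,\widehat\pi)$, which proves part 1.

If $Z'$ is drawn from $\pi$, then $(X,Z')$ has the law of $(X,Z)$. With probability at least $1-2\delta$, both $Z$ and $Z'$ match the competitor's output within distance $\rho$. Coupling $Z'$ with a draw from $\widehat\pi$ proves part 2. ∎

### B.3 Proof of Theorem 3

We bound the error from below in terms of $P$. Enlarging the budget if necessary, assume $P\ge1$. Assume also $P\le c_0\Delta$ for a small constant $c_0$, since otherwise all three conclusions hold.

**The models.** Tokens lie in $\mathbb Z_V$ with $V=N^4$. Human tokens are independent and uniform. For each $d\in\{\Delta,\dots,4\Delta\}$, draw a uniformly random function $\Gamma_d:\mathbb Z_V^{d-1}\to\mathbb Z_V$. These functions specify the LLM.

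In each segment, the LLM draws an *order* $d$ uniformly, emits $d$ uniform tokens, and continues by the rule
$$x_{u+d+1}=x_{u+1}+\Gamma_d(x_{u+2},\dots,x_{u+d}). \tag{9}$$
The induced map on windows of length $d$ is a bijection, so the model is stationary. For part 3, impose (9) only on token $d+1$ of the segment and leave the others uniform. It suffices to bound the error averaged over $\Gamma$.

Call equation (9) *check $(u,d)$*. The answer to a pass from $u$ is determined by how many consecutive checks $(u,d),(u+1,d),\dots$ hold, for each $d$. Only *long* passes, of length greater than $\Delta$, contain a check. There are at most $PN/\Delta\le2PK$ of them.

Call an LLM segment *visible* if its length exceeds its order. Let $\mathcal V$ be the list of visible segments with their orders.

**An idealized experiment.** Reveal values of $\Gamma$ only when generation needs them. While all tokens are distinct, every required value is fresh, so the next token is uniform. Given distinct tokens, each check not imposed during generation holds with probability $1/V$. Therefore, outside an event of probability $2N^2/V$:

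- $X$ agrees with a uniform string independent of the segmentation and the orders;
- exactly the imposed checks hold, so all answers are determined by $\mathcal V$.

We analyze the algorithm on this independent string with these answers, stopping it at its budget. We condition on the string and on the algorithm's randomness.

Let $E_s$ be the event that a segment longer than $\Delta$ starts at $s$. Outside the exceptional event, the visible starts can be read off from $X$ and $\Gamma$. By Markov's inequality, with probability $1-O(N^{-2})$ we have $\pi(E_s)\ge0.99$ for every visible start $s$.

Call a visible start *missed* if $\widehat\pi(E_s)\le1/4$. Together these two inequalities force $H^2\ge1-\sqrt{1/4}-\sqrt{0.01}=0.4$. Hence
$$\mathbb EH^2(\pi,\widehat\pi)\ge0.4\,\mathbb P(\text{some visible start is missed})-O(N^{-2}). \tag{10}$$

Call an LLM segment *eligible* if its length is in $(2\Delta,3\Delta]$ and it has human neighbours of length at least $\Delta$ on both sides. There are at most $N/(2\Delta)\le K$ eligible segments. Each $s\in[\Delta,N-4\Delta]$ starts one with probability $\Omega(1/\Delta)$, so their expected number is at least $c_1K$ for a constant $c_1>0$. Given $Z$, an eligible segment is visible with probability at least $1/3$, and invisible with probability at least $1/3$.

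**Part 1.** Put $\zeta=\lfloor c_0\Delta/P\rfloor\ge1$ and $p=\min\{\zeta/(3\Delta+1),\,1/(2K)\}$. Consider eligible segments whose length exceeds their order by between $1$ and $\zeta$. Thin them independently so that, given $Z$, each eligible segment is retained with probability $p$. Call the retained segments *needles*. Since $pK\le1/2$, a needle exists with probability at least $c_1Kp/2$.

For a list $\mathcal V$, let $\mathcal U(\mathcal V)$ be the set of $s$ for which the run on $\mathcal V$ either starts a long pass in $[s,s+\zeta)$ or outputs $\widehat\pi(E_s)>1/4$. Since $\sum_s\widehat\pi(E_s)\le N/\Delta$,
$$|\mathcal U(\mathcal V)|\le2K(P\zeta+4).$$

A needle starting at $s$ affects only long passes starting in $[s,s+\zeta)$. Let $\mathcal V'$ be $\mathcal V$ with that needle removed, and call the needle *caught* if $s\in\mathcal U(\mathcal V')$. If it is not caught, the runs on $\mathcal V$ and $\mathcal V'$ coincide, and its start is missed.

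Given $Z$, the orders are independent. So the expected number of caught needles is at most $3p$ times the expected number of eligible *invisible* segments starting in $\mathcal U(\mathcal V)$.

To bound the latter, slide an invisible segment within the span formed by itself and its two neighbours, keeping everything else fixed. All positions are equally likely, and $\mathcal V$ does not change. If any position is eligible, there are at least $\Delta$ positions. Every point lies in at most two spans. The expected number of caught needles is therefore at most
$$3p\cdot\frac{2\cdot2K(P\zeta+4)}{\Delta}\le\frac{c_1Kp}{4},$$
when $c_0$ is small and $\Delta$ is large.

So some start is missed with probability at least $c_1Kp/4$. By (10), the error is $\Omega(\min\{K/P,1\})$. This proves part 1.

**Part 2.** Let $\mathcal U$ now be the fixed set of starts of long passes. Take an LLM segment ending at $e$ which, together with the preceding human segment, has length at least $3\Delta$. Condition on everything except the boundary between the two. That boundary is uniform on at least $2\Delta$ positions, and its eligible positions lie in $[e-3\Delta,e-2\Delta)$.

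The set $\mathcal U$ cuts this range into at most $1+|\mathcal U\cap[e-3\Delta,e)|$ intervals, on each of which all answers are constant. Within one interval the events $E_s$ are mutually exclusive, so at most three positions have $\widehat\pi(E_s)>1/4$.

The windows $[e-3\Delta,e)$ of different such segments are disjoint. Hence the expected number of eligible visible starts that are not missed is $O((K+|\mathcal U|)/\Delta)=O(c_0K)$. The expected number of eligible visible starts is at least $c_1K/3$, and there are never more than $K$. For small $c_0$, one is therefore missed with probability at least $c_1/6$. By (10), this contradicts $\varepsilon\le c$.

**Part 3.** In the non-stationary model, a visible segment affects only passes from its exact start. Repeat the proof of part 1 with $\zeta=1$, obtaining needles by thinning all eligible visible segments to probability $p=1/(2K)$. A start is then missed with probability at least $c_1/8$, which again contradicts $\varepsilon\le c$. ∎

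## Appendix C. Extension to many change points

*Proof of Theorem 4.* It suffices to obtain error $O(\varepsilon(1+\lambda N))$ and then rescale $\varepsilon$. If $\varepsilon<1/N$, exact evaluation is within budget, so assume $\varepsilon\ge1/N$.

**Construction.** Cut the document into $M$ chunks of length $\lceil L/(\varepsilon\lambda)\rceil$, the last possibly shorter. Chunk $i$ has length $N_i$, text $X^i$, and internal segmentation $Z^i$. By stationarity of the models and of the prior, $(Z^i,X^i)$ follows the model of Section 2. Let $\pi_i$ be its posterior.

Apply Theorem 1 with accuracy $\alpha=\varepsilon/L^2$ to obtain $\widehat\pi_i$. Since $\lambda N_i\le2L/\varepsilon$, the total cost is $O(NL^{15}/\varepsilon^2)$.

Give weight $(2N|\mathcal A|)^{-j-1}$ to each segmentation of the chunk with $j$ changes. These weights sum to at most one. Let $\mu_i$ be their normalization, and put $\bar\pi_i=(1-\alpha)\widehat\pi_i+\alpha\mu_i$.

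The output draws the chunks independently from the $\bar\pi_i$. It declares each cut a change point with probability $1/2$, or with certainty if the adjacent authors differ. By the chain rule for entropy,
$$\mathbb E\,\mathrm{KL}(\pi\|\widehat\pi)\le(M-1)\log2+\sum_i I(Z^i;X,Z^{<i}\mid X^i)+\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|\bar\pi_i), \tag{11}$$
where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.

**The cost of cutting.** Condition on the first and last internal change points of chunk $i$, or on their absence, and on the authors of its first and last tokens. Given these variables and $X^i$, the segmentation $Z^i$ is independent of everything outside the chunk. The variables take at most $N^2|\mathcal A|^2$ values, so each mutual information in (11) is $O(L)$.

If $M=1$, the first two terms of (11) vanish. Otherwise $M\le2\varepsilon\lambda N/L$, and they total $O(\varepsilon\lambda N)$.

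**The cost of approximation.** By convexity, $\mathbb EH^2(\pi_i,\bar\pi_i)\le2\alpha$. Write $\mathrm{KL}(\pi_i\|\bar\pi_i)=\sum_z\bar\pi_i\,\varphi(\pi_i/\bar\pi_i)$, where
$$\varphi(y)=y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2.$$
For a segmentation with $j$ changes, $\log(\pi_i/\bar\pi_i)\le CL(j+1)$. The terms with $j\le2\lambda N_i+20L$ or with $\pi_i\le\bar\pi_i$ therefore contribute $O(L(\lambda N_i+L)\alpha)$ in expectation.

For the remaining terms, use $\varphi(y)\le y\log y$ when $y\ge1$. By a Chernoff bound, the prior probability of $j>2\lambda N_i+20L$ is at most $e^{-10L}$. These terms contribute $O(LNe^{-10L})=O(\alpha)$ in expectation.

The last sum in (11) is thus $O(\varepsilon(\lambda N+M))=O(\varepsilon(1+\lambda N))$. ∎
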